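# Easy and Hard Guess/Check/Optimize Programs: A Dichotomy for Coloring Programs with Input Weights and Priority Levels

Claude

*Autonomous unpublished manuscript*

In the Guess/Check/Optimize (GCO) methodology of the DLV system, one fixed program is run on varying databases. Completeness results for language fragments do not reveal whether a particular program encodes an easy or a hard problem. We study this question for *coloring programs*. They guess one color per node, check connected patterns of positive input atoms and colors, and optimize by weak constraints with one input atom each. They use no built-in predicates.

Suppose that the weights are nonnegative integers read from the database, with each weight column used at one priority level. We prove that computing an optimal answer set is then polynomial or NP-hard, and that it is decidable which case applies. The criterion is symmetry. Fix a sufficiently large prime $p$. The program is easy if, on every solvable database, every $p$-group of automorphisms fixes some optimal answer set, and it is hard otherwise.

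If the weights are constants written in the program, then two priority levels suffice to obtain every NP search problem, up to polynomial-time Turing equivalence. Unless P = NP, there is no dichotomy in that case, and tractability is undecidable.

## 1. INTRODUCTION

Leone et al. [2006] extend disjunctive datalog by weak constraints that carry both a weight and a priority level. They propose to organize programs into a guessing, a checking and an optimization part, and they determine the complexity of the main fragments of their language. The DLV system follows this analysis and uses cheaper algorithms on cheaper fragments.

A disjunctive guess already places a program in an intractable fragment, even if the program merely computes a minimum cut. Leone et al. observe, in their Section 6, that programs encoding easy problems cannot be recognized without syntactic restrictions. This suggests a question: *for GCO programs of a simple shape, can one tell which are easy, and what role do weights and levels play?*

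Two special cases are understood.

- Without an optimization part, the programs considered here define the connected problems of the logic MMSNP [Feder and Vardi 1998], which corresponds to monadic disjunctive datalog [Bienvenu et al. 2014]. These problems are polynomial or NP-complete [Kun 2013; Bulatov 2017; Zhuk 2020]; see also [Bodirsky et al. 2021].
- With one level, input weights, and only one input atom per constraint, we obtain finite-domain valued constraint satisfaction problems (VCSPs). These also have a dichotomy [Kozik and Ochremiak 2015; Kolmogorov et al. 2017; Bulatov 2017; Zhuk 2020].

Optimization under forbidden patterns is studied by Bodirsky et al. [2024], who classify the resilience of incidence-acyclic queries. Lexicographic soft constraints have been studied as a formalism, e.g., by Gadducci and Santini [2021]. We know of no earlier classification that combines weights, priorities and arbitrary connected patterns.

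Our results are as follows.

(1) We prove a decidable dichotomy for input-weighted coloring programs with any number of levels (Theorem 5.3). It contains both special cases above. The tractability criterion speaks only about answer sets and automorphisms of databases.

(2) We give one algorithm for all easy programs of this class. It alternates linear programming and constraint solving, one level at a time. Converting levels into large weights would not suffice, as this can embed an easy problem into a hard one (Example 2.4).

(3) We show that constant-weighted coloring programs with two levels represent all NP search problems (Theorem 6.1). Hence, unless P = NP, the dichotomy depends on the weights being part of the input.

Several ingredients come from earlier work. Our labels adapt the normal form of Feder and Vardi [1998], and grid simulations are their method for refuting dichotomies. Treating sets of optima as hard constraints follows [Fulla and Živný 2016]. Our use of linear programming duality follows [Thapper and Živný 2016; Kozik and Ochremiak 2015]. The main additions are the transfer between symmetric databases and cyclic operations (Proposition 4.5), the passage from one level to the next (Lemma 5.2), and the use of constant weights to recognize grids.

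Section 2 defines the programs, and Section 3 lists the results we rely on. Sections 4 and 5 prove the dichotomy. Section 6 treats constant weights, and Section 7 discusses the scope of the results.

## 2. COLORING PROGRAMS

### 2.1 Syntax

We fix finitely many *input predicates*, among them a unary predicate $node$. Every argument position is a *node position* or a *weight position*, and every input predicate has a node position. Each weight position is assigned a level in $\{1,\dots,L\}$.

DEFINITION 2.1. A *coloring program* $\mathcal P$ has three parts.

*Guessing Part.* This is the rule
$$c_1(X)\ \mathtt v\ \cdots\ \mathtt v\ c_q(X)\ \text{:-}\ node(X).$$
We call $c_i(X)$ and $\mathrm{not}\ c_i(X)$ *color literals*.

*Checking Part.* This is a finite set of integrity constraints whose bodies consist of positive input atoms and color literals. Each body is nonempty and *connected*: any two variables in node positions are linked by a chain of input atoms.

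*Optimization Part.* This is a finite list of weak constraints $:\sim B.\ [w:l]$, where $B$ consists of exactly one positive input atom and any number of color literals.

All arguments are variables. A variable in a color literal also occurs in a node position of the body. A variable in a weight position occurs only once in the body.

The program is *input-weighted* if, in every weak constraint, $w$ is the variable in a weight position and $l$ is the level of that position. It is *constant-weighted* if $w$ and $l$ are always positive integer constants.

### 2.2 Semantics

A *database* $A$ is a finite set of input facts. The constants in node positions are its *nodes*, and $node(v)$ is present for each of them. Weight positions hold nonnegative integers. We write $A[U]$ for the restriction of $A$ to a set $U$ of nodes.

We adopt two conventions. First, unlike Leone et al., we allow weight 0, which makes a ground weak constraint void. Second, ground instances of different entries of the optimization part are counted separately. Facts that differ only in their weights may then be merged by adding the weights, and we assume that this has been done.

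The answer sets of the guessing part over $A$ correspond to the colorings of the nodes with $c_1,\dots,c_q$. A coloring is *admissible* if it violates no integrity constraint. Its *cost* is the vector of total weights of violated weak constraints at levels $L,\dots,1$. Costs are compared lexicographically. The admissible colorings of least cost are *optimal*, and they correspond to the optimal answer sets of $\mathcal P\cup A$.

For an input-weighted program, the cost is a sum over the facts. Each summand is linear in the weights of its fact and otherwise depends only on that fact and the colors of its nodes.

### 2.3 The Problem and the Criterion

For a fixed program $\mathcal P$, we consider the following task.

**Evaluation.** Given a database $A$, compute an optimal answer set of $\mathcal P\cup A$, or report that there is none.

An *automorphism* of $A$ is a permutation of its nodes that preserves the facts together with their weights. For a prime $p$, a *$p$-group* is a finite group whose order is a power of $p$.

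DEFINITION 2.2. The program $\mathcal P$ is *$p$-symmetric* if, for every database $A$ with an admissible coloring and every $p$-group $G$ of automorphisms of $A$, some optimal coloring is constant on each orbit of $G$.

EXAMPLE 2.3. The following program destroys all directed triangles by dropping nodes of least total price.

$$\begin{array}{l}
keep(X)\ \mathtt v\ drop(X)\ \text{:-}\ node(X).\\
\text{:-}\ arc(X,Y),\ arc(Y,Z),\ arc(Z,X),\ keep(X),\ keep(Y),\ keep(Z).\\
:\sim price(X,W),\ drop(X).\ [W:1]
\end{array}$$

Take the complete loopless digraph on $p\ge3$ nodes, with unit prices. The only admissible coloring invariant under a cyclic permutation of all nodes drops every node. An optimal coloring keeps two. So the program is not $p$-symmetric for any odd prime $p$, and Theorem 5.3 turns this observation into NP-hardness.

EXAMPLE 2.4. Take three colors, no checking part, and the following weak constraints for $i=1,2,3$.

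$$\begin{array}{l}
:\sim link(X,Y,W),\ c_i(X),\ \mathrm{not}\ c_i(Y).\ [W:l]\\
:\sim wish_i(X,W),\ \mathrm{not}\ c_i(X).\ [W:l']
\end{array}$$

If $l>l'$, Evaluation is easy. Each component of the links of positive weight receives the color that best serves its wishes. If $l\le l'$, Evaluation contains the NP-hard three-terminal cut problem [Dahlhaus et al. 1994]. Thus the complexity depends on the order of the levels, and the VCSP obtained by merging them does not determine it.

## 3. A REMINDER OF CONSTRAINT SATISFACTION

For a finite structure $\mathbf T$ with finitely many relations, $\mathrm{CSP}(\mathbf T)$ asks whether a given conjunction of atoms is satisfiable in $\mathbf T$.

Operations are applied to tuples coordinatewise. An operation *preserves* a relation if the relation is closed under it, and it is a *polymorphism* of $\mathbf T$ if it preserves all relations of $\mathbf T$. An operation $f$ of arity $p$ is *idempotent* if $f(a,\dots,a)=a$ for all $a$. It is *cyclic* if $f\circ\rho=f$, where $\rho(a_1,\dots,a_p)=(a_2,\dots,a_p,a_1)$. The projections are denoted by $\pi_1,\dots,\pi_p$.

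We use five known results.

**(F1)** If $p>|\mathbf T|$ is prime and $\mathbf T$ has no cyclic polymorphism of arity $p$, then $\mathrm{CSP}(\mathbf T)$ is NP-complete [Bulatov et al. 2005; Barto and Kozik 2012]. The usual statement is for cores. It implies ours, since a cyclic polymorphism of the core, composed with a retraction, is one of $\mathbf T$.

**(F2)** If $\mathbf T$ has an idempotent cyclic polymorphism of arity at least 2, then $\mathrm{CSP}(\mathbf T)$ is in P [Bulatov 2017; Zhuk 2020].

**(F3)** For fixed $\mathbf T$ and $k$, $\mathrm{CSP}(\mathbf T)$ reduces in polynomial time to its instances whose incidence multigraph has no cycle of length at most $2k$ [Kun 2013, Theorem 1]. This multigraph joins each atom to each of its arguments. Parallel edges count as a cycle.

**(F4)** Let $E$ be a finite set, and let $\mathcal U$ be a finite family of sets of variables that contains all singletons. For $U\in\mathcal U$, let $S_U\subseteq E^U$ and $\psi_U:S_U\to\mathbb Q$. We wish to minimize $\sum_U\psi_U(t|_U)$ over the assignments $t$ with $t|_U\in S_U$ for all $U$. The *basic linear program* minimizes
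$$\sum_{U}\ \sum_{\tau\in S_U}\mu_U(\tau)\,\psi_U(\tau)$$
over probability distributions $\mu_U$ on $S_U$ whose marginal at each $v\in U$ is $\mu_{\{v\}}$. The two minima coincide under the following conditions [Kolmogorov et al. 2017]:

- Feasible assignments exist, and every value in every $S_{\{v\}}$ occurs in one of them.
- There is a *cyclic fractional polymorphism* of some arity $p\ge2$. This is a probability distribution $\omega$ on cyclic operations preserving all $S_U$ such that, for all $U$ and $\tau_1,\dots,\tau_p\in S_U$,
$$\sum_g\omega(g)\,\psi_U(g(\tau_1,\dots,\tau_p))\le\frac1p\sum_{i=1}^p\psi_U(\tau_i).$$

**(F5)** For every prime $p$ and every finite set of nontrivial elements of a free group, some normal subgroup of finite $p$-power index contains none of them [Iwasawa 1943].

## 4. FROM SYMMETRY TO CYCLIC OPERATIONS

In Sections 4 and 5, $\mathcal P$ is a fixed input-weighted coloring program. Let $k\ge1$ bound the number of node variables of each constraint and the number of node positions of each predicate.

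### 4.1 Labels

Admissibly colored databases can form a forbidden pattern when they are glued together. To control this, we refine the colors by recording which small patterns may occur at a node.

A *pattern* is a nonempty finite set of colored nodes with facts on them. Weights are disregarded, and $node$ facts are implicit. A homomorphism of patterns preserves facts and colors. Constraint bodies contain neither inequalities nor negated input atoms, so a pattern with a homomorphism into an admissible pattern is admissible.

Let $\mathcal Q$ be the finite set of isomorphism types of pairs $(F,b)$, where $F$ is a connected admissible pattern with at most $k$ nodes and $b$ is a node of $F$, its *root*. A *label of color $c_i$* is a subset of $\mathcal Q$ whose members all have root color $c_i$ and which contains the one-node pattern of color $c_i$ without facts.

The set $D$ of all labels is finite and computable from $\mathcal P$. If $D$ is empty, no nonempty database has an admissible coloring, and all our claims are trivial. We assume $D\neq\emptyset$. A *labeling* of $A$ maps its nodes to $D$. It determines a coloring, and hence a cost.

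DEFINITION 4.1. A labeling $t$ of $A$ is *feasible* if it has the following closure property. Let $B$ be a connected substructure of $A$, not necessarily induced. For each node $b$ of $B$, choose $Q_b\in t(b)$. Form a pattern $F$ from $B$ and disjoint copies of the $Q_b$ by identifying each $b$ with the root of $Q_b$. If $F$ has at most $k$ nodes, then $(F,b)\in t(b)$ for every node $b$ of $B$.

LEMMA 4.2.

(1) *The coloring determined by a feasible labeling is admissible.*

(2) *Every admissible coloring is determined by a feasible labeling that is invariant under all automorphisms preserving the coloring.*

(3) *A labeling $t$ is feasible if and only if $t|_U$ is feasible for $A[U]$ whenever $|U|\le k$.*

PROOF. (1) A violated ground constraint spans a connected inadmissible substructure $B$ with at most $k$ nodes. Choosing every $Q_b$ to be a single node without facts gives $(B,b)\in t(b)\subseteq\mathcal Q$, a contradiction.

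(2) Let $t(v)$ consist of the members of $\mathcal Q$ that map homomorphically into the colored database with the root sent to $v$. This is a label, and $t$ has the required invariance. Any pattern $F$ formed as in Definition 4.1 maps into the database by a homomorphism fixing $B$. Hence $F$ is admissible, and $(F,b)\in t(b)$ if $F$ has at most $k$ nodes.

(3) Definition 4.1 only concerns substructures with at most $k$ nodes. □

### 4.2 Networks

A *network* $N$ on a finite set $V$ is a finite family of *pieces* $(A_i,h_i)$. Here $A_i$ is a database, and $h_i$ maps its nodes to $V$, not necessarily injectively. A labeling $t:V\to D$ is *feasible* for $N$ if every $t\circ h_i$ is feasible for $A_i$. Its cost is the sum of the costs of the $t\circ h_i$.

We write $\mathrm{Opt}(N)$ for the set of feasible labelings of least cost. A database is a network with one piece. We allow rational weights in networks, since clearing denominators does not change $\mathrm{Opt}(N)$.

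The lexicographic order is compatible with addition, which gives the following principle.

**(†)** Suppose that the pieces of $N$ are divided into subnetworks on $V$, and that some labeling is optimal for all of them. Then $\mathrm{Opt}(N)$ consists exactly of the labelings that are optimal for all of them.

The *incidence multigraph* of $N$ has an edge from $i$ to $h_i(a)$ for every node $a$ of $A_i$. We call $N$ *sparse* if this multigraph has no cycle of length at most $2k$. In that case all $h_i$ are injective. The *union* of a sparse network is the database on $V$ consisting of all $h_i(A_i)$, with the weights of coinciding facts added.

LEMMA 4.3. *A sparse network and its union have the same feasible labelings, with the same costs.*

PROOF. The costs agree by linearity, and feasibility for the union implies feasibility for each piece. Conversely, let $t$ be feasible for each piece. Consider $B$, $(Q_b)$, $F$ and $b$ as in Definition 4.1 for the union, with $F$ having at most $k$ nodes. We show $(F,b)\in t(b)$ by induction on the number of facts of $B$. If there are none, then $(F,b)=Q_b$.

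Otherwise, assign each fact of $B$ to a piece that contributes it. Some fact containing $b$ is assigned to a piece $i$. Let $B_0$ be the component of $b$ in the substructure formed by the facts assigned to $i$. Let $B'$ result from $B$ by deleting the facts of $B_0$ and keeping all nodes.

Since $B$ is connected, each component of $B'$ contains a node of $B_0$. We claim that it contains only one. Otherwise, there is a simple path $v_0,\dots,v_m$ in $B'$ between distinct nodes of $B_0$, with $m\le k-1$. Let its steps use facts assigned to pieces $i_1,\dots,i_m$. The first of these facts contains $v_0$ and is not in $B_0$, so $i_1\ne i$. The closed walk
$$i,\ v_0,\ i_1,\ v_1,\ \dots,\ i_m,\ v_m,\ i$$
has length at most $2k$ and uses its first edge exactly once. It therefore contains a cycle, contrary to sparsity.

For a node $v$ of $B_0$, let $F_v$ consist of the component of $v$ in $B'$ together with the patterns attached to its nodes. By induction, $(F_v,v)\in t(v)$. Attaching all $F_v$ to $B_0$ yields $F$. Since $B_0$ lies in piece $i$, feasibility for that piece gives $(F,b)\in t(b)$. □

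### 4.3 Cyclic Operations

Let $\mathrm{Pol}(\mathcal P)$ be the set of operations on $D$ that preserve $\mathrm{Opt}(N)$ for every network $N$. It contains the projections and is closed under composition. Note that a labeling of a network on $D^m$ is itself an $m$-ary operation.

LEMMA 4.4. *An $m$-ary operation $f$ lies outside $\mathrm{Pol}(\mathcal P)$ if and only if there is a network on $D^m$ for which all projections are optimal and $f$ is not. Given $\mathcal P$ and $f$, this is decidable.*

PROOF. Such a network excludes $f$, since $f=f(\pi_1,\dots,\pi_m)$.

Conversely, let $t_1,\dots,t_m\in\mathrm{Opt}(N)$ and $f(t_1,\dots,t_m)\notin\mathrm{Opt}(N)$. Compose all maps $h_i$ of $N$ with $v\mapsto(t_1(v),\dots,t_m(v))$. An operation $g$ is feasible for the resulting network exactly if $g(t_1,\dots,t_m)$ is feasible for $N$, and the costs agree. So the projections are optimal and $f$ is not.

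For decidability, replace each piece $A_i$ by its restrictions $A_i[U]$ with $|U|\le k$. In $A_i[U]$, a fact keeps its weights if its node set is exactly $U$, and receives weights 0 otherwise. By Lemma 4.2(3), feasibility and costs are unchanged. Pieces that agree, up to isomorphism, in everything but their weights can be merged.

Apart from the weights, only finitely many networks on $D^m$ now remain. In each of them the feasible labelings do not depend on the weights. The required cost comparisons form a Boolean combination of linear inequalities in nonnegative rational unknowns, whose solvability is decidable. □

PROPOSITION 4.5. *For every prime $p$, the following are equivalent.*

(a) *$\mathcal P$ is $p$-symmetric.*

(b) *$\mathrm{Pol}(\mathcal P)$ contains a cyclic operation of arity $p$.*

(c) *Some cyclic operation of arity $p$ on $D$ preserves $\mathrm{Opt}(A)$ for every database $A$.*

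PROOF. Clearly (b) implies (c).

*(c) implies (a).* Let $c$ be such an operation. Let $A$ have an admissible coloring, and let $G$ be a $p$-group of automorphisms of $A$. By Lemma 4.2, it suffices to find a $G$-invariant member of $\mathrm{Opt}(A)$. We use induction on $|G|$, the trivial group being clear.

A nontrivial $G$ has a normal subgroup $H$ of index $p$. Take an $H$-invariant $t\in\mathrm{Opt}(A)$ and $\alpha\in G\setminus H$. All $t\circ\alpha^i$ are optimal, and they are $H$-invariant by normality. Hence so is
$$t'=c(t,\ t\circ\alpha,\ \dots,\ t\circ\alpha^{p-1}).$$
Since $\alpha^p\in H$ and $c$ is cyclic, $t'\circ\alpha=t'$. Thus $t'$ is $G$-invariant.

*(a) implies (b).* Suppose that (b) fails. For each cyclic $f:D^p\to D$, take a network $N_f$ on $D^p$ as in Lemma 4.4, with integer weights. Let $N$ consist of the pieces $(A_i,h_i)$ of all these networks. All projections are optimal for $N$, with a common cost $\gamma$. We unfold $N$ into a symmetric database.

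Choose a set $O$ of representatives of the orbits of $\rho$ on $D^p$. For every node $a$ of every $A_i$, write
$$h_i(a)=\rho^{z(i,a)}(o(i,a))\quad\text{with } o(i,a)\in O,\ z(i,a)\in\mathbb Z_p .$$
Take the free group on generators $x_{i,a}$, and the homomorphism $\chi$ to $\mathbb Z_p$ with $\chi(x_{i,a})=z(i,a)$. By (F5), some normal subgroup of $p$-power index contains no nonempty reduced word of length at most $2k$. Intersect it with the kernel of $\chi$, and let $G$ be the quotient. Then $G$ is a $p$-group on which $\chi$ is defined.

Let $N'$ be the network on $O\times G$ that has, for each $i$ and each $g\in G$, a copy of $A_i$ attached by
$$a\mapsto(o(i,a),\ x_{i,a}\,g).$$

This network is sparse. Indeed, mark each incidence edge by its pair $(i,a)$. The edges at any one vertex have distinct marks, and traversing an edge multiplies the $G$-coordinate on the left by $x_{i,a}^{\pm1}$. A cycle of length at most $2k$ would thus give a nonempty reduced word of that length that is trivial in $G$.

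Let $A$ be the union of $N'$. Right multiplication on the second coordinate permutes the pieces, so $G$ acts on $A$ by automorphisms. Define $\theta:O\times G\to D^p$ by $\theta(o,g)=\rho^{\chi(g)}(o)$. The attaching map of piece $(i,g)$, followed by $\theta$, equals $\rho^{\chi(g)}\circ h_i$.

For fixed $g$, the labeling $\pi_1\circ\theta$ therefore labels the pieces $(i,g)$ as a single projection labels the pieces of $N$. By Lemma 4.3, it is feasible for $A$, with cost $|G|\gamma$.

By (a) and Lemma 4.2, $A$ has a $G$-invariant optimal labeling. It depends only on the $O$-coordinate, so it equals $f\circ\theta$ for a cyclic operation $f$. On piece $(i,g)$ it induces $f\circ h_i$. Hence $f$ is feasible for $N$, with cost at most $\gamma$. By (†), $f$ is optimal for $N_f$, a contradiction. □

## 5. THE COMPLEXITY OF INPUT-WEIGHTED PROGRAMS

An algorithm for several levels must retain enough optimal solutions of the higher levels to optimize the lower ones. We represent these solutions by a tractable CSP instance. In Sections 5.1 and 5.2, we assume that $\mathrm{Pol}(\mathcal P)$ contains a cyclic operation $c_0$ of prime arity $p$.

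### 5.1 Descriptions of Optimal Labelings

We first make $c_0$ idempotent. Choose a unary $e\in\mathrm{Pol}(\mathcal P)$ whose image $E$ has minimum size, and put $u(a)=e(c_0(a,\dots,a))$. The operation $u\circ e$ belongs to $\mathrm{Pol}(\mathcal P)$ and has its image in $E$. By minimality, $u$ permutes $E$. Choose $r\ge1$ such that $u^r$ is the identity on $E$. Then
$$c=u^{r-1}\circ e\circ c_0$$
belongs to $\mathrm{Pol}(\mathcal P)$, is cyclic, takes values in $E$, and is idempotent on $E$.

Applying $e$ to an optimal labeling gives an optimal labeling with values in $E$. Until the end of Section 5.2, all labelings take values in $E$.

For $1\le j\le L+1$, let $\mathrm{Opt}_j(N)$ be the set of feasible labelings whose cost on levels $L,\dots,j$ is least. Thus $\mathrm{Opt}_{L+1}(N)$ is the set of feasible labelings. The members of $\mathrm{Opt}_j(N)$ are the $E$-valued optimal labelings of the network obtained by setting all weights below level $j$ to 0. Hence $c$ preserves every $\mathrm{Opt}_j(N)$.

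Fix a database $A$, and let $\mathcal U$ be the family of its nonempty node sets of size at most $k$. A *description* of a set $S$ of labelings is a family of relations $Z_U\subseteq E^U$, for $U\in\mathcal U$, each preserved by $c$, such that
$$S=\{t : t|_U\in Z_U\text{ for all }U\in\mathcal U\}.$$

There are finitely many relations of arity at most $k$ preserved by $c$, and they include all singletons. By (F2), given a description, we can decide in polynomial time whether a partial labeling extends to a member of $S$. We can therefore find a member of $S$, if there is one, and compute the projections $S_U=\{t|_U:t\in S\}$. These projections again form a description of $S$.

### 5.2 Processing One Level

Fix $j\le L$, and suppose that $S=\mathrm{Opt}_{j+1}(A)$ is nonempty. For $\tau\in S_U$, let $\psi_U(\tau)$ be the level-$j$ cost of the facts whose node set is exactly $U$. Then $\mathrm{Opt}_j(A)$ consists of the $t\in S$ that minimize $\sum_U\psi_U(t|_U)$.

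Let $K$ be the set of $p$-ary operations on $E$ that preserve all $S_U$. A *test* is a pair $(U,\bar\tau)$ with $U\in\mathcal U$ and $\bar\tau=(\tau_1,\dots,\tau_p)\in S_U^p$. For a nonnegative rational weighting $y$ of the tests and $f\in K$, put
$$y(f)=\sum_{(U,\bar\tau)}y(U,\bar\tau)\,\psi_U(f(\bar\tau)),\qquad \bar y=\frac1p\sum_{i=1}^p y(\pi_i).$$

LEMMA 5.1. *For every such weighting $y$:*

(1) *Some cyclic $g\in K$ satisfies $y(g)\le\bar y$.*

(2) *If $y(f)\ge\bar y$ for all $f\in K$, then $y(c)=\bar y$.*

PROOF. We build a network $N_y$ on $E^p$ with one piece per test $(U,\bar\tau)$. Choose $t_i\in S$ extending $\tau_i$, and attach a copy of $A$ by $h(v)=(t_1(v),\dots,t_p(v))$. In this copy:

- the weights above level $j$ are unchanged;
- the level-$j$ weights of the facts with node set $U$ are multiplied by $y(U,\bar\tau)$;
- all remaining weights are 0.

Each projection induces a member of $S$ on every piece. By (†), applied to the levels above $j$, so does every $f\in\mathrm{Opt}_{j+1}(N_y)$. For such an $f$ we have $f(\bar\tau)=(f\circ h)|_U\in S_U$. Hence $f\in K$, and its level-$j$ cost is $y(f)$.

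(1) Replace each piece with map $h$ by $p$ copies with maps $\rho^z\circ h$, for $z\in\mathbb Z_p$. Call the result $N^*$. As before, $\mathrm{Opt}_{j+1}(N^*)$ contains the projections and is contained in $K$.

Moreover, $\mathrm{Opt}_j(N^*)$ is closed under $f\mapsto f\circ\rho$. For any $f$ in this set,
$$g=c(f,\ f\circ\rho,\ \dots,\ f\circ\rho^{p-1})$$
is a cyclic member of it. The level-$j$ cost of $g$ in $N^*$ is $p\,y(g)$, while that of $\pi_1$ is $p\,\bar y$. Thus $y(g)\le\bar y$.

(2) The hypothesis forces $y(\pi_i)=\bar y$ for all $i$, and it shows that all projections lie in $\mathrm{Opt}_j(N_y)$. So does $c=c(\pi_1,\dots,\pi_p)$. Hence $y(c)=\bar y$. □

LEMMA 5.2. *From a description of a nonempty $\mathrm{Opt}_{j+1}(A)$, a description of $\mathrm{Opt}_j(A)$ can be computed in polynomial time.*

PROOF. Compute the $S_U$, and form the basic linear program for the functions $\psi_U$. It has polynomial size.

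We first show that its minimum $\lambda$ is the least level-$j$ cost in $S$. Suppose that there were no cyclic fractional polymorphism of arity $p$. By the minimax theorem, some nonnegative rational weighting $y$ would satisfy $y(g)>\bar y$ for all cyclic $g\in K$. This contradicts Lemma 5.1(1). The other condition of (F4) holds because the $S_U$ are projections of $S$. So (F4) gives the claim.

Next, compute a rational optimal solution $\mu$ of maximal support. It suffices to maximize each coordinate over the optimal solutions and to average the results. Let $Z_U$ be the support of $\mu_U$. We show that $(Z_U)$ is a description of $\mathrm{Opt}_j(A)$.

*The relations define $\mathrm{Opt}_j(A)$.* Each $t\in S$ gives an integral solution $\delta_t$ of the linear program. If $t\in\mathrm{Opt}_j(A)$, then $\delta_t$ is optimal, so $t|_U\in Z_U$ for all $U$.

Conversely, let $t|_U\in Z_U$ for all $U$. Then $t\in S$, and $(1+\varepsilon)\mu-\varepsilon\delta_t$ is a solution of the linear program for small $\varepsilon>0$. Its value is at least $\lambda$, so the value of $\delta_t$ is at most $\lambda$. Hence $t\in\mathrm{Opt}_j(A)$.

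*The relations are preserved by $c$.* Put $y(U,\bar\tau)=\prod_i\mu_U(\tau_i)$. For $f\in K$, let $\mu^f_U$ be the distribution of $f(\tau_1,\dots,\tau_p)$ when the $\tau_i$ are drawn independently from $\mu_U$.

The marginal of $\mu^f_U$ at $v$ is $\mu^f_{\{v\}}$. Thus $\mu^f$ is a solution of the linear program, with value $y(f)$. Since $\mu^{\pi_i}=\mu$, we have $y(f)\ge\lambda=\bar y$ for all $f\in K$. By Lemma 5.1(2), $\mu^c$ is optimal. The support of $\mu^c_U$ is $c(Z_U,\dots,Z_U)$, and by the maximality of $\mu$ it is contained in $Z_U$. □

### 5.3 The Dichotomy

THEOREM 5.3. *Let $\mathcal P$ be an input-weighted coloring program with label set $D$, and let $p>|D|$ be prime.*

(1) *If $\mathcal P$ is $p$-symmetric, Evaluation is solvable in polynomial time, with weights written in binary.*

(2) *Otherwise, it is NP-complete to decide whether a database has an admissible coloring whose cost is at most a given vector, even with weights written in unary. In particular, Evaluation is NP-hard.*

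(3) *Given $\mathcal P$ and $p$, it is decidable which case applies.*

PROOF. (1) *Membership.* Proposition 4.5 supplies the cyclic operation assumed in Section 5.1. By Lemma 4.2(3), the sets of feasible $E$-valued labelings of the databases $A[U]$ form a description of $\mathrm{Opt}_{L+1}(A)$. If that set is empty, there is no answer set. Otherwise, apply Lemma 5.2 for $j=L,\dots,1$, and find a member of $\mathrm{Opt}_1(A)$. By Lemma 4.2, its coloring is optimal.

(2) *Hardness.* The problem is clearly in NP. By Proposition 4.5, for each of the finitely many cyclic operations $f:D^p\to D$, there is a database $A_f$ such that $f$ does not preserve $\mathrm{Opt}(A_f)$. In particular, $\mathrm{Opt}(A_f)$ is nonempty. Let $\gamma_f$ be the optimal cost of $A_f$.

Order the nodes of each $A_f$, and let $\mathbf T$ be the structure on $D$ with the relations $\mathrm{Opt}(A_f)$. It has no cyclic polymorphism of arity $p$. By (F1) and (F3), $\mathrm{CSP}(\mathbf T)$ is NP-hard on instances without incidence cycles of length at most $2k$.

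Given such an instance, replace every atom over $\mathrm{Opt}(A_f)$ by a piece $A_f$ attached to its arguments. This gives a sparse network. Let $\gamma$ be the sum of the corresponding $\gamma_f$. A feasible labeling has cost at most $\gamma$ exactly if it is optimal on every piece, that is, if it solves the CSP instance. By Lemmas 4.2 and 4.3, the union of the network has an admissible coloring of cost at most $\gamma$ exactly if the instance is satisfiable. Its weights are polynomially bounded.

(3) By Proposition 4.5, it suffices to apply Lemma 4.4 to each cyclic operation of arity $p$. □

COROLLARY 5.4. *Fix a finite domain, a finite set of relations used as hard constraints, and finite sets $\Gamma_1,\dots,\Gamma_L$ of nonnegative integer-valued cost functions. Lexicographic minimization under these hard constraints, with an objective at level $l$ that is a sum of functions from $\Gamma_l$, is polynomial or NP-hard.*

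PROOF. Use the domain elements as colors. Represent each relation by a predicate, with one constraint for each forbidden tuple. Represent each $\varphi\in\Gamma_l$ by a predicate with one weight position of level $l$, with $\varphi(\bar a)$ weak constraints for each color tuple $\bar a$. A weight counts the repetitions of a term. Theorem 5.3 applies. □

COROLLARY 5.5. *Fix a Boolean union of connected conjunctive queries without constants, and a set of unary predicates whose facts may be deleted at positive integer costs given in the input. Deciding whether the query can be falsified within a given budget is in P or NP-complete.*

PROOF. Let the color of a node be the set of predicates deleted there. The constraints forbid matches that use no deleted fact, and the weak constraints charge for the deletions. A deletable fact of weight 0 is equivalent to an absent one. Theorem 5.3 applies. □

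Corollary 5.5 concerns resilience under bag semantics. It complements the dichotomy of Bodirsky et al. [2024]: the queries may be cyclic, but only unary facts may be deleted.

## 6. THE COMPLEXITY OF CONSTANT-WEIGHTED PROGRAMS

The proof of Lemma 5.1 rescales the weights of individual facts. Constant weights do not permit this. They also let a program compare the number of facts at a node with a fixed number, and thereby recognize grids.

An *NP search problem* is given by a polynomial-time decidable relation $R$ on binary words and a polynomial $\ell$ with $|y|=\ell(|x|)$ for all $(x,y)\in R$. The task is to find, for a given $x$, a *witness* $y$ with $(x,y)\in R$, or to report that none exists.

THEOREM 6.1. *For every NP search problem, one can construct a constant-weighted coloring program with two levels whose Evaluation problem is equivalent to it under polynomial-time Turing reductions.*

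PROOF. *The machine.* We use a deterministic one-tape machine $M$ with a finite tape. A read-only track holds $\#z$, where $z\in\{0,1,\sqcup\}^*$. A second track holds guessed bits, and further tracks are initially blank. The head starts on $\#$, can sense the last cell, and never leaves the tape.

From a decision procedure for $R$ and a step counter, we obtain $M$ and a polynomial $\ell'\ge\ell$ with these properties:

- $M$ halts after a polynomially bounded number $T(z)$ of steps that does not depend on the guessed bits. Its configuration then stays fixed.
- $M$ enters its accepting state only on halting. It does so exactly if $z=x\sqcup^m$ for a binary word $x$ with $m\ge\ell'(|x|)$, and the first $\ell(|x|)$ guessed bits form a witness for $x$.

Let $\Sigma$ be the set of cell contents, including the state where the head is present. Let $init(s,y)$ be the initial content of a cell with input symbol $s$ and guessed bit $y$. It carries the head exactly if $s=\#$.

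One step of $M$ is described by a local rule $\delta:\Sigma^3\to\Sigma$. We let $\delta$ treat each $\#$ as the beginning of a new tape, so that concatenated tapes evolve independently. If none of its arguments carries a head, $\delta$ returns the middle one.

*The guessing part.* The input predicates are $node$, two binary predicates $right$ and $up$, and eight unary *marks* indexed by $(s,\beta)\in\{0,1,\sqcup,\#\}\times\{0,1\}$. The value $\beta=1$ will indicate an initial row. The colors are the elements of $\Sigma$, called *active*, and the vectors $(b_1,\dots,b_6)\in\{0,1\}^6$, called *idle*.

*The checking part.* Call a node $X$ *closed* if there are facts $right(X,Y)$, $up(Y,Z)$, $up(X,Y')$ and $right(Y',Z)$. Each of the following conditions is expressed by finitely many connected constraints.

(C1) No $right$ or $up$ fact joins an active and an idle node.

(C2) A closed idle node has $b_6=1$.

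(C3) On active nodes, marks joined by $up$ have the same $s$, and marks joined by $right$ have the same $\beta$.

(C4) An active node with mark $(s,1)$ has color $init(s,0)$ or $init(s,1)$.

(C5) Suppose that $right(W,X)$, $right(X,Y)$ and $up(X,Z)$ hold on active nodes. If $Z$ has a mark with $\beta=0$, its color is $\delta$ applied to the colors of $W,X,Y$. If $Z$ has a mark with $\beta=1$, the color of $X$ carries no nonaccepting state.

*The optimization part.* Let $n_1(v),\dots,n_4(v)$ count the outgoing and incoming $right$ and $up$ facts at $v$. Let $n_5(v)$ count its marks.

- At level 2, an active node $v$ pays $6+\sum_{i=1}^5n_i(v)$.
- At level 2, an idle node $v$ pays $b_6$. In addition, for each $i\le5$, it pays $2$ if $b_i=1$ and $2n_i(v)$ if $b_i=0$.
- At level 1, every idle node pays 1.

Each payment is a constant charge per fact, $node$ facts included, under a condition on one color. So these are weak constraints of the permitted form.

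*Optimal colorings.* The connected components of a database are optimized independently. By (C1), each is entirely active or entirely idle.

Put $cl(v)=1$ if $v$ is closed, and $cl(v)=0$ otherwise. An admissible idle coloring always exists, and a cheapest one is found node by node. At level 2 it costs
$$\sum_v\Big(cl(v)+\sum_{i=1}^52\min(1,n_i(v))\Big).$$
The level-2 cost of any active coloring exceeds this by exactly
$$\sum_v\Big(1-cl(v)+\sum_{i=1}^5|n_i(v)-1|\Big)\ \ge\ 0 .$$

Equality holds precisely if $right$ and $up$ are commuting permutations and every node has exactly one mark. Call such a component a *torus*. If a torus has admissible active colorings, they tie with the best idle coloring at level 2 and win at level 1. In every other case, the optimal colorings of the component are idle.

*Active colorings of a torus.* A torus has the form $\mathbb Z^2/\Lambda$ for a subgroup $\Lambda$ of finite index, with $right$ and $up$ acting as the unit translations. If its marks conflict with (C3), it has no admissible active coloring. Otherwise, $s$ is constant on columns and $\beta$ is constant on rows. There are three cases.

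1. No node has $\beta=1$. Coloring every node with $init(0,0)$ is admissible.
2. No node has $s=\#$. Coloring each node with $init(s,0)$ is admissible.
3. Otherwise, the columns with $s=\#$ and the rows with $\beta=1$ divide $\mathbb Z^2$ into finite rectangles, each including its left column and its bottom row.

In the third case, a nonzero translation in $\Lambda$ preserves the marks, and therefore moves every rectangle to a different one. So the torus is partitioned into rectangles.

By (C4) and (C5), an admissible active coloring consists of one computation of $M$ in each rectangle, accepting in the top row. The guessed bits of different rectangles are independent. A rectangle with bottom word $\#z$ and height $b$ can thus be colored exactly if $b>T(z)$, $z=x\sqcup^m$ with $m\ge\ell'(|x|)$, and $x$ has a witness.

*The reductions.* By this analysis, Evaluation takes polynomial time with at most one call to the search problem per rectangle.

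Conversely, given $x$, build the torus consisting of one rectangle with $z=x\sqcup^{\ell'(|x|)}$ and height $T(z)+1$. Its optimal colorings are active exactly if $x$ has a witness. In that case, the bottom row displays one. □

COROLLARY 6.2. *Assume $\mathrm P\ne\mathrm{NP}$, and consider constant-weighted coloring programs with two levels.*

(1) *For some such program, Evaluation is neither polynomial nor NP-hard under Turing reductions.*

(2) *It is undecidable whether Evaluation is polynomial for a given such program.*

PROOF. (1) Let $J$ be the NP-complete language of pairs consisting of a formula and a partial assignment that extends to a model. Encode the pairs so that their length depends only on the formula. The construction of Ladner [1975] restricts $J$ to a polynomial-time recognizable set of input lengths, so that the resulting language is neither in P nor NP-hard under Turing reductions. A model can be found by queries of one fixed length. Hence the associated search problem is equivalent to this language, and Theorem 6.1 applies.

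(2) Given a Turing machine $Z$, let $(x,y)\in R_Z$ if $y$ encodes a model of the formula $x$ and $Z$ halts on the empty input within $|x|$ steps. The search problem is trivial if $Z$ never halts, and NP-hard otherwise. Since the construction in Theorem 6.1 is effective, a test for tractability would decide the halting problem. □

## 7. CONCLUSION

Table I places the results next to the known cases.

| Optimization part | Checking part | Evaluation |
|---|---|---|
| none | connected | polynomial or NP-hard (MMSNP, known) |
| input weights, one level | one input atom per constraint | polynomial or NP-hard (VCSP, known) |
| input weights, any number of levels | connected | polynomial or NP-hard, with a decidable criterion (Theorem 5.3) |
| constant weights, two levels | connected | all NP search problems, up to Turing equivalence (Theorem 6.1) |

Table I. The Complexity of Evaluating a Fixed Coloring Program

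For ground programs, levels can be compiled into weights, and the origin of a weight is immaterial. For a fixed non-ground program, both distinctions matter. With input weights, a coloring program is hard when optimality forces it to break a symmetry group of large prime-power order, and it is easy otherwise. With constant weights, no decidable tractability criterion exists unless P = NP.

Theorem 5.3 uses weight 0 and the assignment of each weight position to a single level. Weight 0 is dispensable when every weighted predicate has one weight position and does not occur in the checking part, since facts of weight 0 can then be deleted. We have not classified strictly positive weights in general, one weight shared by several levels, or constant weights at a single level. Guesses on arcs, as in the Traveling Salesperson program of Leone et al., are also outside our class, and brave and cautious reasoning need a separate classification.
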